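# Dimension-Free Reference Complexity for Gaussian-Mixture Score Estimation with Hessian Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pilot run for an unnormalized target leaves a bank of reference samples, with the log density, score and Hessian at each one. For a Gaussian target, the Laplace–Fisher gate of Duston and Bui-Thanh turns one such reference into the exact Ornstein–Uhlenbeck score. We ask how many references are needed for an arbitrary mixture of $k$ nondegenerate Gaussians on $\mathbb R^d$, with no separation, genericity or conditioning assumption.

The finite-reference gate estimator needs exponentially many references in $d$, already for a two-component mixture. We prove that the number actually required does not depend on $d$. With exact derivative data, $k+1$ references determine every such mixture almost surely, and hence all its scores and its evidence, whereas $k-1$ do not suffice. The exact count is $\Theta(kd)$ without Hessians and $\Theta(kd^2)$ with log-density values alone.

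We then prove a stable, algorithmic version. Suppose the mixture weights are at least $w$. Then $\mathrm{poly}(1/(w\varepsilon))$ independent references, with correspondingly small relative derivative errors, give a normalized mixture within $\varepsilon$ in total variation. They also give scores at every noise level, accurate outside probability $\varepsilon$, and, with one exact density value, the evidence to relative error $\varepsilon$. Without a weight bound, $(2k/\varepsilon)^{C^k}$ references suffice for a universal $C$. The running time is $d^3$ times a factor exponential in the reference bound.

The following notation is used throughout.

| Notation | Meaning |
|---|---|
| $\widetilde p_0=Zp_0$ | unnormalized target, evidence $Z$, and target density |
| $\alpha_t,\gamma_t$ | OU coefficients $e^{-t}$ and $1-e^{-2t}$ |
| $p_t,s_t$ | density and score of $Y_t=\alpha_tX_0+\sqrt{\gamma_t}\,\xi$, with $\xi\sim\mathcal N(0,I)$ |
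| $H_0$ | observed information $-\nabla^2\log p_0$ |
| $\pi_j,\varphi_j,m_j,P_j$ | weight, density, mean and precision of component $j$ |
| $\omega_j(x)$ | responsibility of component $j$ at $x$ |
| $\Pi_S$ | orthogonal projection onto a subspace $S$ |
| $c,C$ | positive universal constants, which may change from line to line |

## 1. Introduction

### 1.1 Score estimation from a pilot bank

Reversing an Ornstein–Uhlenbeck (OU) diffusion requires the scores $s_t$. In Bayesian inverse problems one often has posterior draws together with derivatives of $\log\widetilde p_0$ at those draws. Duston and Bui-Thanh [1] propose to convert this bank into scores, a normalized density and an evidence estimate.

Their Laplace–Fisher Gate Identity (LFGI) gives the variance-optimal matrix blend of the Tweedie and target-score signals. Their finite-reference bounds assume a concentration hypothesis and are expressed through a local effective sample size. They leave open how large the bank itself must be.

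### 1.2 One Gaussian and one reference

A Gaussian is determined by its value, score and Hessian at one point. Accordingly, LFGI is exact on Gaussians from a single reference, whatever the dimension and stiffness.

The main controlled benchmarks of [1] are Gaussian mixtures with misaligned stiff directions. For a mixture, a Hessian combines the component precisions with unknown responsibilities and subtracts a term whose directions vary with the point. It is therefore unclear whether the Gaussian phenomenon survives when components overlap.

### 1.3 Why OU weighting is insufficient

It does not survive for the LFGI estimator. Consider the equal mixture of $\mathcal N(0,I)$ and $\mathcal N(0,2I)$. Unless the bank is exponentially large, the OU weights select references from the narrower component, even for queries from the wider one. The gate then returns the score of the wrong Gaussian (Proposition 3.3).

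### 1.4 Main contribution

We show that Hessians make reference complexity independent of dimension and stiffness for all finite Gaussian mixtures.

Theorem 4.2 treats exact data. It determines the number of references needed for exact recovery to within one: the answer is $k$ or $k+1$. Three references thus determine the example above in every dimension.

Theorem 5.5 treats inexact data and gives an explicit estimator. Its reference count and error tolerance do not depend on $d$, the means or the covariances. They are polynomial in the accuracy and the smallest weight. For fixed $k$ and $\varepsilon$, its running time is $O(d^3)$ even without a weight bound. Proposition 5.6 shows that no dimension-free reference count is possible from values and scores alone.

## 2. Related Work

The target-score identity [2] has been blended with Tweedie's identity through time-dependent scalar and matrix coefficients [3, 4], and through query-dependent gates [1]. These works optimize the variance of a score signal. We count references while allowing any use of the bank. For general well-conditioned log-concave laws, learning from plain samples takes $d^{\Theta(\sqrt d)}$ draws [5], which motivates studying a structured class.

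Learning Gaussian mixtures from plain samples takes $\widetilde\Theta(kd^2/\varepsilon^2)$ draws [6]. The algorithms of [7, 8, 9] have an exponent of $d$ that grows with $k$, and statistical-query algorithms require complexity $d^{\Omega(k)}$ [10]. Our data are richer, so these lower bounds do not apply. We know of no earlier dimension-free guarantee for arbitrary mixtures with derivative data.

Several of our tools have precedents.

- Specializing interpolation points is standard in polynomial interpolation [11]. Generic identification of analytic models from a number of experiments proportional to the parameter count appears in [12].
- Combining a low-dimensional marginal with a Gaussian conditional, and controlling the error by a functional inequality, is the idea behind gradient-based dimension reduction [13]. See [14, 15] for recent work on nonlinear features and Gaussian fibers.
- Spans of Hessians were used to identify shallow networks in [16].
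- Splitting a quadratic into a low-rank part and a part of small operator norm follows the regularity method of [17]. Our subspace construction is related to randomized range finding [18].
- Enumerating short descriptions and then selecting a density follows [6, 19].

## 3. Setting: Mixture Targets and Annotated References

### 3.1 Targets and data

**Definition 3.1 (Mixture targets).** The class $\mathcal G(d,k)$ consists of the densities $p_0=\sum_j\pi_j\varphi_j$ with at most $k$ components $\varphi_j=\mathcal N(m_j,P_j^{-1})$, where $P_j\succ0$. The evidence $Z>0$ is arbitrary.

Put $s^{(j)}(x)=-P_j(x-m_j)$ and $\omega_j=\pi_j\varphi_j/p_0$. Differentiation gives the identities, also recorded in [1],
$$
s_0=\sum_j\omega_js^{(j)},\qquad
H_0=\sum_j\omega_jP_j-\operatorname{Cov}_{j\sim\omega}\big(s^{(j)}\big).\tag{1}
$$
The covariance term has rank at most $k$.

**Definition 3.2 (References).** An *exact reference of order* $r\in\{0,1,2\}$ is a draw $X\sim p_0$ with the derivatives of $\log\widetilde p_0$ at $X$ of orders $0,\dots,r$.

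An *$\eta$-accurate reference* is a triple $(X,\widetilde s,\widetilde H)$. Here $X\sim\varphi_J$ for an unobserved label $J\sim\pi$, the matrix $\widetilde H$ is symmetric, and
$$
\big|P_J^{-1/2}(\widetilde s-s_0(X))\big|\le\eta,\qquad
\big\|P_J^{-1/2}(\widetilde H-H_0(X))P_J^{-1/2}\big\|_F\le\eta .
$$
The errors may be biased and may depend on $(J,X)$. Different references, including their labels and errors, are independent.

### 3.2 Reference complexity of the gate estimator

The estimator of [1] uses normalized weights proportional to $\exp(-|y-\alpha_tX_i|^2/2\gamma_t)$. On a score bank it forms the weighted averages $\widehat b$ of $(\alpha_tX_i-y)/\gamma_t$ and $\widehat c$ of $s_0(X_i)/\alpha_t$. On an independent gate bank it forms the weighted average $\widehat H$ of $H_0(X_i)$. It returns
$$
\widehat s_{\rm LFGI}=\widehat b+\alpha_t^2\big(\alpha_t^2I+\gamma_t\widehat H\big)^{-1}(\widehat c-\widehat b).
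$$

**Proposition 3.3 (Exponential cost of OU weighting).** Let $p_0=\frac12\mathcal N(0,I)+\frac12\mathcal N(0,2I)$ and $\alpha_t^2=\gamma_t=\frac12$. For large $d$ and nonempty banks of size at most $e^{cd}$,
$$
|\widehat s_{\rm LFGI}(Y_t,t)-s_t(Y_t)|^2\ge d/7
$$
with probability at least $1/10$ over the banks and an independent query $Y_t\sim p_t$.

The proof is in Appendix A.

## 4. Exact Reference Complexity

### 4.1 Interpolation by Gaussian mixtures

Let $\mathcal Q$ be the space of polynomials of degree at most two on $\mathbb R^d$. Its dimension is $M=(d+1)(d+2)/2$. After merging identical components, $\widetilde p_0=\sum_je^{Q_j}$, where $Q_j\in\mathcal Q$ and $Q_j-Q_l$ is nonconstant for $j\ne l$.

An order-two reference supplies $M$ numbers, so $k$ references give a square system for $k$ components. The next lemma says that its linearization is invertible at every mixture, for almost all reference locations.

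**Lemma 4.1 (Nondegenerate interpolation).** Let $Q_1,\dots,Q_k\in\mathcal Q$ have nonconstant pairwise differences. Put
$$
n^{(2)}=k,\qquad n^{(1)}=3k(d+1),\qquad n^{(0)}=kM.
$$
For each $r\in\{0,1,2\}$ and almost every choice of $n^{(r)}$ points, the following holds. If $R_j\in\mathcal Q$ and all derivatives of $\sum_jR_je^{Q_j}$ of order at most $r$ vanish at those points, then every $R_j$ is zero.

### 4.2 The exact recovery theorem

Let $N_r(d,k)$ be the least number of exact references of order $r$ from which a measurable rule recovers $\widetilde p_0$ almost surely, for every $p_0\in\mathcal G(d,k)$ and every $Z>0$.

**Theorem 4.2 (Exact reference complexity).** For all $d,k\ge1$,
$$
k\le N_2\le k+1,\qquad
\frac{k(d+2)}2\le N_1\le3k(d+1)+1,\qquad
kM\le N_0\le kM+1 .
$$
The upper bounds also hold when the reference locations have any absolutely continuous joint law.

Both results are proved in Appendix B. Recovering $\widetilde p_0$ gives $Z$ and every $s_t$ in closed form. The theorem concerns exact arithmetic and asserts neither stability nor efficient computation.

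## 5. Stable Estimation from a Finite Bank

### 5.1 Gaussian completion

The bank may contain far fewer points than there are dimensions. We use sample moments in a few directions and Hessians in all the others.

**Definition 5.1 (Completion kernel).** Let $K$ be symmetric and positive definite on a subspace $V$. The kernel $\mathsf G_{K,V}$ replaces $x$ by a draw $z\in x+V$ with density proportional to $\exp(-z^\top Kz/2)$.

This kernel depends on $x$ only modulo $V$. It extends a nondegenerate Gaussian on $\mathbb R^d/V$ to a nondegenerate Gaussian on $\mathbb R^d$.

### 5.2 The candidate list

Suppose that all weights are at least $w$. We may then assume $k\le1/w$. For $\varepsilon\in(0,1)$, set
$$
T=\lceil C_0/(w\varepsilon)\rceil,\qquad \beta=T^{-b},\qquad
(n_1,n_2,n_3)=(\beta^{-8},\beta^{-20},\beta^{-42}).
$$
The universal integer $b$ is chosen large, and then $C_0$ is chosen large. Take three batches of references, of sizes $T(n_1+1)$, $2Tn_2$ and $Tn_3$.

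**Definition 5.2 (Candidates).** A *guess* consists of a label in $\{1,\dots,k\}$ for each reference, a partition of the labels used into groups, and coefficients $c_{ji}\in\beta^9\mathbb Z\cap[-\beta^{-3},\beta^{-3}]$. For each group, perform three steps.

1. Take its first $n_1+1$ references in batch one. For each label $j$ in the group, set
$$K_j=\widetilde H_0+\sum_{i=1}^{n_1}c_{ji}(\widetilde H_i-\widetilde H_0).$$
2. Take its first $2n_2$ references in batch two, and set
$$V=\{u:\ u\cdot(\widetilde s_i+K_jx_i)=0\ \text{ for all these }i\text{ and all }j\text{ in the group}\}.$$
3. For each $j$, take the first $n_3$ references with label $j$ in batch three. Fit a Gaussian on $\mathbb R^d/V$ by their empirical mean and covariance, and extend it by $\mathsf G_{K_j,V}$.

The candidate mixes the resulting Gaussians according to the label frequencies. A guess is discarded if a step is undefined or gives a degenerate Gaussian.

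There are at most $\exp(T^C)$ guesses. The construction is equivariant under invertible linear changes of coordinates.

**Proposition 5.3 (Accuracy of the list).** Let $p_0\in\mathcal G(d,k)$ have weights at least $w$, and let the references be $\beta^{11}$-accurate. With probability at least $0.95$, some candidate $q$ satisfies $\mathrm{TV}(p_0,q)\le\varepsilon$.

The proof is in Appendix C. For the right guess, $K_j$ equals $P_j$ up to a low-rank matrix and a small error. Step 2 may miss part of the low-rank matrix, because overlapping components can cancel in the score. We show that the mixture is then nearly Gaussian in the missed directions. Completion may change individual components substantially, but it changes their sum very little.

### 5.3 Density, scores and evidence

**Lemma 5.4 (From densities to scores).** Let $p,q\in\mathcal G(d,k)$ and $\varepsilon\in(0,1)$. Let $(J,X)$ be a labeled draw from $p$. If $\mathrm{TV}(p,q)\le(\varepsilon/2k)^C$, then
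$$
\Pr\big(|P_J^{-1/2}\nabla\log(q/p)(X)|>\varepsilon\big)\le\varepsilon .
$$

We count real arithmetic, elementary functions and random draws at unit cost.

**Theorem 5.5 (Dimension-free estimation).** There is a universal $C$ with the following property. Let $p_0\in\mathcal G(d,k)$ and $\varepsilon\in(0,1)$. Put
$$
L=\begin{cases}(2/(w\varepsilon))^C&\text{if all weights are at least a known }w,\\[2pt]
(2k/\varepsilon)^{C^k}&\text{with no assumption on the weights.}\end{cases}
$$
A randomized estimator uses at most $L$ independent $(1/L)$-accurate references and $e^Ld^3$ operations, and returns $\widehat q\in\mathcal G(d,k)$. With probability at least $0.9$, all of the following hold.

1. **Density.** $\mathrm{TV}(p_0,\widehat q)\le\varepsilon$.
2. **Scores.** For every $t>0$, the OU marginal $\widehat q_t$ satisfies
$$\Pr_{Y\sim p_t}\big(\sqrt{\gamma_t}\,|\nabla\log\widehat q_t(Y)-s_t(Y)|>\varepsilon\big)\le\varepsilon .$$
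3. **Evidence.** Given one further draw $X\sim p_0$ and the exact value $\widetilde p_0(X)$, the estimate $\widehat Z=\widetilde p_0(X)/\widehat q(X)$ satisfies $|Z/\widehat Z-1|\le\varepsilon$.

The score error is the full Euclidean norm, with no division by $\sqrt d$. The estimated scores are the exact scores of $\widehat q$, so their probability flow carries $\widehat q_t$ to $\widehat q$. No transfer condition from score error to density error is needed.

### 5.4 Why Hessians are needed

**Proposition 5.6 (Lower bounds without Hessians).** There is a universal $\varepsilon_0>0$ such that the following holds for $d\ge2$. Suppose an estimator uses at most $d/4$ exact references of order one, or at most $d^2/4$ of order zero. Then, for some centered Gaussian with precision between $I/2$ and $3I/2$, its total variation error exceeds $\varepsilon_0$ with probability at least $1/2$.

Lemma 5.4, Theorem 5.5 and Proposition 5.6 are proved in Appendix D.

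## 6. Discussion

### 6.1 What is established

For Gaussian mixtures, a bank whose size is independent of dimension and stiffness supplies the three objects sought in [1]: scores, a normalized density and the evidence. Overlap and misaligned curvature do not prevent this. Hessians are necessary for it, and the OU-weighted gate estimator does not achieve it.

### 6.2 Limitations

The exponents in Theorem 5.5 are large, and its enumeration is impractical. Its score guarantee is in probability rather than in $L^2$. A Hessian contains order $d^2$ numbers, so the statistical saving is in posterior draws.

The theorem assumes independent draws and accurate Hessians. It does not cover general Gauss–Newton proxies or general posteriors. It does tolerate slight misspecification: changing the law of each annotated reference by $1/(100L)$ in total variation changes the success probability by at most $0.01$.

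### 6.3 Future directions

It remains to find a practical estimator with a dimension-free guarantee, and to allow targets at a fixed distance from the mixture class. We also do not know whether $N_2$ equals $k$ or $k+1$ for $k\ge2$.

## Appendix A. Proof of Proposition 3.3

Call $\mathcal N(0,I)$ the narrow component and $\mathcal N(0,2I)$ the wide one. With probability at least $1/8$, the query $y$ comes from the wide component and both banks contain a narrow reference. Condition on such labels.

For small $c$, Gaussian concentration and a union bound give the following with probability $1-o(1)$. The squared norms of narrow references, wide references and $y$ are within $0.01d$ of $d$, $2d$ and $3d/2$, respectively. Also $|y\cdot X_i|\le0.01d$ for all $i$.

The log weight of $x$ is $\sqrt2\,y\cdot x-|x|^2/2$, up to a constant. Wide references therefore carry total weight at most $e^{(c-0.4)d}$.

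At a narrow reference, the log ratio of the wide density to the narrow one is
$$
|x|^2/4-(d/2)\log2\le-0.09d.
$$
By (1), $s_0(x)=-x$ and $H_0(x)=I$ there, up to exponentially small errors. At all references these derivatives are polynomially bounded in $d$. Hence, up to exponentially small errors, the gate is $I/2$ and $\widehat s_{\rm LFGI}=(\widehat b+\widehat c)/2=-y$.

On the other hand, $p_t=\frac12\mathcal N(0,I)+\frac12\mathcal N(0,\frac32I)$. Its log density ratio at $y$ is $|y|^2/6-(d/2)\log\frac32\ge0.04d$. Thus $s_t(y)=-2y/3$ up to an exponentially small error. The squared error of the estimator is $|y|^2/9-o(1)\ge d/7$. ∎

## Appendix B. Proofs for exact recovery

### B.1 Proof of Lemma 4.1

The map from $(R_j)$ to the observed derivatives is linear, with entries analytic in the points. It suffices to find one configuration at which it is injective. Some maximal minor is then a nonzero analytic function, whose zero set is null.

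Call a line *good* if all differences $Q_j-Q_l$ are nonconstant on it. Almost every line through a given point is good. Choose affine coordinates $(\tau,z)\in\mathbb R\times\mathbb R^{d-1}$ in which $\{z=0\}$ is good. Put $q_j(\tau)=Q_j(\tau,0)$ and
$$
\mathcal E_a=\Big\{\sum_jr_j(\tau)e^{q_j(\tau)}:\ \deg r_j\le a\Big\},\qquad a=0,1,2 .
$$
As $\tau\to\infty$, one member of any subfamily of the $e^{q_j}$ dominates the others exponentially. These functions are therefore independent over the polynomials, and $\dim\mathcal E_a=k(a+1)$.

Any $a+1$ independent analytic functions have a Wronskian that is not identically zero. Thus, in a space of analytic functions of dimension at least $a+1$, requiring the derivatives of orders $0,\dots,a$ to vanish at a suitable point lowers the dimension by $a+1$.

Repeating this $k$ times shows that these derivatives at suitable $\tau_1,\dots,\tau_k$ determine an element of $\mathcal E_a$. By analyticity, one choice of the $\tau_i$ works for all three values of $a$.

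*Order two.* Suppose $F=\sum_jR_je^{Q_j}$ and its first two derivatives vanish at each $(\tau_i,0)$. We argue in three steps.

1. The function $F(\cdot,0)\in\mathcal E_2$ is zero. Hence $R_j(\cdot,0)=0$ for all $j$.
2. Consequently $\partial_{z_a}F(\cdot,0)=\sum_j\partial_{z_a}R_j(\cdot,0)e^{q_j}$ lies in $\mathcal E_1$. It vanishes with its first derivative at every $\tau_i$. Hence $\partial_{z_a}R_j(\cdot,0)=0$.
3. Consequently $\partial_{z_a}\partial_{z_b}F(\cdot,0)=\sum_j(\partial_{z_a}\partial_{z_b}R_j)e^{q_j}$ lies in $\mathcal E_0$. It vanishes at every $\tau_i$. Hence $\partial_{z_a}\partial_{z_b}R_j=0$.

Together these give $R_j=0$.

*Order one.* Take a good line through each of $d+1$ affinely independent points. On each line, choose $3k$ points whose values determine $\mathcal E_2$, and hence also $\mathcal E_1$. As in steps 1 and 2, $R_j$ and $\nabla R_j$ vanish on every line. Since $\nabla R_j$ is affine, $R_j=0$.

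*Order zero.* By the order-two case, the functions $F$ form a space of dimension $kM$. Evaluation at some $kM$ points is injective on any such space. ∎

### B.2 Proof of Theorem 4.2

*Upper bounds.* Use $n=n^{(r)}$ references first. They determine the derivatives of $\widetilde p_0$ through order $r$ at $X_1,\dots,X_n$.

For each $k'\le k$, consider the map sending $(Q_j)\in\mathcal Q^{k'}$ to the corresponding derivatives of $\sum_je^{Q_j}$. Call a preimage of the data *regular* if the differential is injective there. Regular preimages are isolated, so there are countably many. Let $\mathcal F$ be the countable set of functions they define.

By Lemma 4.1, $\widetilde p_0\in\mathcal F$ for almost every choice of the first $n$ locations. Each other member of $\mathcal F$ is analytic and agrees with $\widetilde p_0$ only on a null set. For almost every $X_{n+1}$, the value $\widetilde p_0(X_{n+1})$ therefore singles out $\widetilde p_0$ in $\mathcal F$.

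The regular-preimage relation is Borel with countable sections, so this rule is measurable by the Lusin–Novikov theorem. By Fubini's theorem it fails only on a Lebesgue-null set of locations.

*Lower bounds.* Choose a small open set $\Theta\subset\mathcal Q^k$ of tuples of strictly concave quadratics on which $(Q_j)\mapsto\sum_je^{Q_j}$ is injective. Each target has a positive density. If a rule always succeeds almost surely, Fubini's theorem gives fixed locations at which it succeeds for almost every parameter in $\Theta$.

At those locations, the data are a smooth function of $kM$ parameters, injective on a set of full measure. If there are fewer than $kM$ data coordinates, this is impossible. Indeed, near a point of maximal rank the function is, in smooth coordinates, a projection with fibers of positive dimension.

References of order two, one and zero supply $M$, $d+1$ and $1$ coordinates, respectively. The three lower bounds follow. ∎

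## Appendix C. Proof of Proposition 5.3

### C.1 Four tools

**Lemma C.1 (Gaussian moments).** If a Gaussian vector $G$, not necessarily centered, satisfies $\Pr(|G|>a)<1/12$, then $\mathbb E|G|^4\le12a^4$.

*Proof.* Minkowski's inequality and the scalar case give $\mathbb E|G|^4\le3(\mathbb E|G|^2)^2$. By the Paley–Zygmund inequality, $|G|^2\ge\frac12\mathbb E|G|^2$ with probability at least $1/12$. Hence $\mathbb E|G|^2\le2a^2$. ∎

**Lemma C.2 (Completion error).** If $K\succeq\lambda I$ on $V$, with $\lambda>0$, and $f$ is a Gaussian mixture, then
$$
\mathrm{TV}(f,f\mathsf G_{K,V})\le\lambda^{-1/2}\,\mathbb E_f\big|\Pi_V(\nabla\log f(X)+KX)\big| .
$$

*Proof.* For a Gaussian of precision at least $\lambda I$, Pisier's inequality [20] states that
$$
\mathbb E|F-\mathbb EF|\le\sqrt{\pi/(2\lambda)}\,\mathbb E|\nabla F|.
$$
On each fiber $x+V$, apply it to the ratio of the conditional density of $f$ to the completion density. Then average over fibers. ∎

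**Lemma C.3 (Leave-one-out bound).** Let $h=v+e$ be vector-valued functions, where $v$ takes values in a fixed subspace of dimension at most $r$. Let $x_0,\dots,x_n$ be iid. Let $S$ be a random subspace with $|\Pi_Sh(x_i)|\le\zeta$ for $1\le i\le n$. There is an event $\mathcal A$ such that
$$
\Pr(\mathcal A^c)\le2r/n,\qquad
\mathbb E\big[|\Pi_Sh(x_0)|^2\mathbf 1_{\mathcal A}\big]\le8\,\mathbb E|e(x_0)|^2+8n\zeta^2 .
$$

*Proof.* Let $\mathbf h,\mathbf v,\mathbf e$ be the matrices whose rows are the values at $x_0,\dots,x_n$. Let $\Gamma$ project $\mathbb R^{n+1}$ onto the column space of $\mathbf v$. Then $(I-\Gamma)\mathbf h=(I-\Gamma)\mathbf e$. Denote row zero of this matrix by $z$.

Exchangeability gives $\mathbb E|z|^2\le\mathbb E|e(x_0)|^2$ and $\mathbb E\Gamma_{00}\le r/(n+1)$. Moreover,
$$
(1-\Gamma_{00})h(x_0)=z+\sum_{i\ge1}\Gamma_{0i}h(x_i),\qquad\sum_{i\ge1}|\Gamma_{0i}|\le\sqrt n .
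$$
Apply $\Pi_S$ and take $\mathcal A=\{\Gamma_{00}\le1/2\}$. ∎

For a smooth function write $[f]=|f|+|\nabla f|+\|\nabla^2f\|_F$.

**Lemma C.4 (Derivatives of a Gaussian ratio).** Let $\psi$ be the density of $\mathcal N(m,P^{-1})$ relative to $\varphi=\mathcal N(0,I)$. Put $\Delta=\|(P-I)(P+I)^{-1}\|_F$. Then
$$
\mathbb E_\varphi\big([\psi]^{1/9}\big)\le Ce^{-c\Delta^2}.
$$

*Proof.* Diagonalize $P$, with eigenvalues $\lambda_i$. Put $\theta=1/9$ and $a_i=1-\theta+\theta\lambda_i$. Completing the square gives $\varphi\psi^\theta=e^{-\Lambda}\nu$. Here $\nu$ is Gaussian with precisions $a_i$ and means $\theta\lambda_im_i/a_i$, and
$$
2\Lambda=\sum_i\Big(\log a_i-\theta\log\lambda_i+\theta(1-\theta)\lambda_im_i^2/a_i\Big).
$$

The function $\log(1-\theta+\theta\lambda)-\theta\log\lambda$ is positive except for a nondegenerate double zero at $1$, and it diverges at both ends of $(0,\infty)$. It is therefore at least $c(\lambda-1)^2/(\lambda+1)^2$, so $\Lambda\ge c\Delta^2$. Also $\theta\lambda_i^{1-\theta}\le e^{2\Lambda}$. Consequently
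$$
\|P-I\|_F^2\le(1+\lambda_{\max})^2\Delta^2\le C\Lambda e^{9\Lambda/2}.
$$

We have $[\psi]\le2\psi R$, where $R=1+|\nabla\log\psi|^2+\|P-I\|_F$. Under $\nu$, the variable $\partial_i\log\psi$ has mean $\lambda_im_i/a_i$ and variance $(\lambda_i-1)^2/a_i$. Since $\lambda_i/a_i\le9$, the squared means sum to at most $C\Lambda$. Hence $\mathbb E_\nu R\le C(1+\Lambda)e^{9\Lambda/2}$. Jensen's inequality gives
$$
\mathbb E_\varphi\big([\psi]^\theta\big)\le2e^{-\Lambda}(\mathbb E_\nu R)^\theta\le Ce^{-\Lambda/3}. \qquad∎
$$

### C.2 Reduction to one group

For the rest of this appendix, $A\lesssim B$ means $A\le T^CB$, where the exponent $C$ **does not depend on $b$**. By choosing $b$ large, a quantity that is $\lesssim\beta^{1/2}$ can be made smaller than any prescribed power of $1/T$.

An event is *likely* if it fails with probability at most $T^{-2}$. Markov's inequality converts a $\lesssim$ bound in expectation into a likely $\lesssim$ bound. We use $O(k)$ likely events, so they hold together with probability at least $0.95$ when $C_0$ is large. Put $\eta=\beta^{11}$.

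We analyze a guess whose labels are the true labels. To define its groups, join $j$ and $l$ when
$$
\Delta_{jl}:=\big\|(P_j+P_l)^{-1/2}(P_j-P_l)(P_j+P_l)^{-1/2}\big\|_F\le T,
$$
and take connected components. By Chernoff's bound, it is likely that each batch contains enough references for every step.

Consider a reference with label $j$, in coordinates where $\varphi_j$ is standard. Write $p_0/\varphi_j=f+f'$, where $f$ collects the group of $j$ and $f'$ the other components. Then $f\ge w$. Let $N$ be the total size of the batches. By Lemma C.4 and a union bound, it is likely that at all references
$$
[f]\le(NT)^C,\qquad[f']\le(NT)^Ce^{-cT^2}.
$$
The first two derivatives of $\log(1+f'/f)$ are then at most $(NT)^Ce^{-cT^2}$. This is at most $\eta$ for large $C_0$, because $N$ and $1/\eta$ are bounded by fixed powers of $T$.

Each reference is thus $2\eta$-accurate for the normalized mixture of its own group. For the analysis, replace the derivatives by the exact group derivatives at any reference where this fails. This preserves independence, and it is likely that nothing is replaced.

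Fix one group and renumber its components from $1$. Write $p,s,\pi_j,\omega_j$ for its normalized density, score, weights and responsibilities. Its weights are still at least $w$. Conditionally on group memberships, its reference locations are iid from $p$.

By equivariance, assume that the unweighted average of its precisions is $I$. Joined components then satisfy $\|P_j-P_l\|_F\le kT$. Summing along paths gives
$$
0\prec P_j\preceq kI,\qquad A_j:=P_j-I,\qquad\|A_j\|_F\le k^2T\le T^3 .\tag{2}
$$
The derivative errors are $\lesssim\eta$ in Euclidean and Frobenius norm. We have no bound on the means or on the covariances $P_j^{-1}$.

Below, $X\sim p$ is a fresh draw unless stated otherwise. Since $\pi_j\ge1/T$, a $\lesssim$ bound on a nonnegative expectation holds under $p$ if and only if it holds under each component.

### C.3 The Hessian step

**Lemma C.5.** It is likely that admissible coefficients $c_{ji}$ exist with the following property. There are a subspace $W$ of dimension at most $r$, where $1\le r\lesssim\beta^{-8}$, and symmetric matrices $B_j,E_j$, all determined by batch one and the target, such that:

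- $P_jm_j\in W$, and the ranges of $P_j-K_j-E_j$ and $A_j-B_j$ lie in $W$;
- $\mathbb E|E_jX|^2\lesssim\beta^2$ and $\mathbb E|B_jX|^2\lesssim1$.

*Proof.* Put $\rho=\beta^2$. Let $W_0$ be spanned by the means and by all eigenvectors of the $A_j$ whose eigenvalues exceed $\rho$ in absolute value. By (2), $\dim W_0\lesssim\rho^{-2}$. Set
$$
\Pi=\Pi_{W_0^\perp},\qquad B_j=\Pi A_j\Pi,\qquad B(x)=\sum_j\omega_j(x)B_j .
$$
Let $A_j'$ retain the eigenvalues of $A_j$ of absolute value at most $\rho$. Under $\varphi_j$, the vector $\Pi X$ is centered with covariance
$$
\Sigma_j'=\Pi(I+A_j')^{-1}\Pi\preceq2I,\qquad\|\Sigma_j'-\Pi+B_j\|_F\le2\rho T^3 .\tag{3}
$$

We first show that differences between the $B_j$ are visible in $B(X)$. For symmetric $S$ with $\|S\|_F\le1$, put
$$
a_j=\langle S,B_j\rangle,\qquad a(X)=\langle S,B(X)\rangle=\mathbb E[a_J\mid X],\qquad F=(\Pi X)^\top S\,\Pi X .
$$
By (3), $\mathbb E[F\mid J]$ is within $2\rho T^3$ of $\langle S,\Pi\rangle-a_J$. Also $\operatorname{Var}(F\mid J)\le8$, so $\operatorname{Var}F\lesssim1$. Since $F$ is a function of $X$, we have $\operatorname{Cov}(a_J,F)=\operatorname{Cov}(a(X),F)$. Therefore
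$$
\max_{j,l}|a_j-a_l|^2\lesssim\operatorname{Var}a_J\lesssim\sqrt{\operatorname{Var}a(X)}+\rho .\tag{4}
$$

Let $x_0,\dots,x_{n_1}$ be the references of step 1, and put $C_i=B(x_i)-B(x_0)$. Given $x_0$, these are iid matrices of Frobenius norm at most $2T^3$. It is likely that their empirical second-moment operator is within $\lesssim n_1^{-1/2}=\rho^2$ of its mean in Hilbert–Schmidt norm. Then, simultaneously for all $S$,
$$
\operatorname{Var}a(X)\lesssim\max_i\langle S,C_i\rangle^2+\rho^2 .
$$

The number $a(x_0)$ is a convex combination of the $a_j$. If $\max_i|\langle S,C_i\rangle|\le\rho$, then (4) gives $|a_j-a(x_0)|\lesssim\beta$. In every case $|a_j-a(x_0)|\le2T^3$. Hence, for all $S$,
$$
\langle S,B_j-B(x_0)\rangle\le T^C\beta+\frac{2T^3}{\rho}\max_i|\langle S,C_i\rangle| .
$$
By separation of convex sets, there are coefficients with $\sum_i|c_{ji}|\le2T^3/\rho$ and
$$
\Big\|B_j-B(x_0)-\sum_ic_{ji}C_i\Big\|_F\lesssim\beta .
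$$
Rounding toward zero to multiples of $\beta^9$ preserves this bound and makes the coefficients admissible.

The coefficients of the Hessians in $K_j$ sum to exactly one. By (1), $\Pi(P_j-K_j)\Pi$ is therefore the sum of three terms: the matrix in the last display, the projected derivative errors, and a matrix of rank at most $k(n_1+1)$.

Let $E_j$ be the sum of the first two terms. Then $E_j=\Pi E_j\Pi$ and $\|E_j\|_F\lesssim\beta+\eta/\rho\lesssim\beta$. The matrix $P_j-K_j-E_j$ has rank at most $2\dim W_0+k(n_1+1)$.

Let $W$ be spanned by the ranges of these matrices, by $W_0$, and by the spaces $A_jW_0$. This gives the first assertion. The second follows from (3). ∎

### C.4 The score step

Condition on batch one and fix these coefficients. Write
$$
K=K_1,\qquad D_j=K_j-K,\qquad g(x)=s(x)+Kx .
$$

**Lemma C.6.** On an intersection of likely events, a bounded number per component, the following hold for all $j$ and all unit $u\in V$. Expectations are over $X$ with the bank fixed.

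1. $\mathbb E(u\cdot D_jX)^2\lesssim\beta^{10}$ and $|D_ju|\lesssim\beta^5$.
2. $\mathbb E(u\cdot KX)^4\lesssim1$.
3. $\mathbb E|\Pi_Ug(X)|\lesssim\beta$ for every subspace $U\subset V$ of dimension at most $r$.
4. $w^2/4\le u^\top K_ju\lesssim1$.

*Proof.* Let $V_0\supset V$ be defined as $V$ is, but using only the first $n_2$ references of step 2.

*(1).* By Lemma C.5, $D_jx$ equals $(B_j-B_1-E_j+E_1)x$ plus a vector in $W$. Subtracting two defining constraints of $V_0$ gives $\Pi_{V_0}D_jx_i=0$. Lemma C.3 and Markov's inequality show that, likely, for all $a>0$,
$$
\Pr\big(|\Pi_{V_0}D_jX|>a\big)\lesssim r/n_2+a^{-2}.
$$
For a suitable $a\lesssim1$ this probability is below $w/12$. Applying Lemma C.1 under each component gives $\mathbb E|\Pi_{V_0}D_jX|^4\lesssim1$.

The other $n_2$ references are independent of $V_0$. It is therefore likely that they estimate the second-moment matrix of $\Pi_{V_0}D_jX$ to Frobenius error $\lesssim n_2^{-1/2}=\beta^{10}$. Every $u\in V$ lies in the kernel of the empirical matrix, which proves the first bound. The second follows because each component has covariance at least $I/k$.

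*(2).* Put $h(x)=s(x)+\sum_j\omega_j(x)K_jx$. By identity (1) and Lemma C.5, $h(x)$ equals $-\sum_j\omega_j(x)E_jx$ plus a vector in $W$. Averaging the constraints of $V_0$ with weights $\omega_j(x_i)$ gives $|\Pi_{V_0}h(x_i)|\lesssim\eta$.

Apply Lemma C.3, noting that $n_2\eta^2=\beta^2$. It is likely that there is an event $\mathcal A$ for $X$ with
$$
\Pr(\mathcal A^c)\lesssim\beta^{12},\qquad\mathbb E\big[|\Pi_Vh|^2\mathbf 1_{\mathcal A}\big]\lesssim\beta^2 .\tag{5}
$$
Part 1 gives $\mathbb E(u\cdot(g-h))^2\lesssim\beta^{10}$. Jensen's inequality gives $\mathbb E(u\cdot s)^2\le\sum_j\pi_ju^\top P_ju\le k$.

Since $KX=h+(g-h)-s$, we obtain $\Pr(|u\cdot KX|>a)\lesssim\beta^{12}+a^{-2}$. Lemma C.1 now proves part 2. In particular, $\mathbb E(u\cdot g)^2$ and $\mathbb E(u\cdot h)^2$ are $\lesssim1$.

*(3).* Sum the preceding second-moment bounds over an orthonormal basis of $U$. Using (5) and Cauchy–Schwarz,
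$$
\begin{aligned}
\mathbb E|\Pi_Ug|
&\le\mathbb E\big[|\Pi_Uh|\mathbf 1_{\mathcal A}\big]+\mathbb E\big[|\Pi_Uh|\mathbf 1_{\mathcal A^c}\big]+\mathbb E|\Pi_U(g-h)|\\
&\lesssim\beta+\sqrt{r\beta^{12}}+\sqrt{r\beta^{10}}\ \lesssim\ \beta .
\end{aligned}
$$

*(4).* Put $\ell=u\cdot KX$. Integration by parts gives
$$
u^\top Ku=-\mathbb E[\ell\,(u\cdot s)]=\mathbb E\ell^2-\mathbb E[\ell\,(u\cdot g)] .
$$
By Hölder's inequality and parts 2 and 3,
$$
|\mathbb E[\ell\,(u\cdot g)]|\le\|\ell\|_4\,\|u\cdot g\|_1^{1/2}\|u\cdot g\|_2^{1/2}\lesssim\beta^{1/2}.
$$
In particular $u^\top Ku\lesssim1$.

Some component has $u^\top P_ju\ge1$. On every line parallel to $u$, the variation of $p$ is at least twice its maximum. It is therefore at least $\pi_j$ times the variation of the unimodal function $\varphi_j$. Integrating over these lines gives
$$
\mathbb E|u\cdot s|=\int|\partial_up|\ge\pi_j\int|\partial_u\varphi_j|\ge\tfrac34w .
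$$
Thus $\mathbb E|\ell|\ge\frac34w-T^C\beta$, and $u^\top Ku\ge w^2/2$ for large $b$. Part 1 transfers both bounds to $K_j$. ∎

### C.5 Completing the components

We claim that
$$
\mathrm{TV}\Big(p,\ \sum_j\pi_j\,\varphi_j\mathsf G_{K_j,V}\Big)\lesssim\beta .\tag{6}
$$

Let $V'=V\cap W^\perp$. Let $U$ be the $K$-orthogonal complement of $V'$ in $V$, so that $\dim U\le r$. Apply one common kernel to all components, setting $\varphi_j'=\varphi_j\mathsf G_{K,U}$. Lemmas C.2 and C.6 give
$$
\mathrm{TV}\Big(p,\sum_j\pi_j\varphi_j'\Big)=\mathrm{TV}(p,p\mathsf G_{K,U})\lesssim\beta .\tag{7}
$$

Fix $j$. Now let $X\sim\varphi_j$, and let $X'$ be drawn from $\mathsf G_{K,U}(X,\cdot)$. Write $K_U$ for the restriction of the form $K$ to $U$. Given $X$, the vector $X'-X\in U$ has mean $-K_U^{-1}\Pi_UKX$ and covariance $K_U^{-1}$. Lemma C.6 gives
$$
\mathbb E|X'-X|^2\lesssim r,\qquad\mathbb E|D_j(X'-X)|^2\lesssim r\beta^{10}\lesssim\beta^2 .\tag{8}
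$$

Put $f(x)=\nabla\log\varphi_j'(x)+K_jx$. Along $U$, the score of $\varphi_j'$ is exactly $-Kx$. Hence
$$
\Pi_Uf(X')=\Pi_UD_jX+\Pi_UD_j(X'-X),
$$
whose second moment is $\lesssim\beta^2$ by Lemma C.6 and (8).

To differentiate along $V'$, write
$$
\varphi_j'(x)=\frac{\int_U\varphi_j(x+u)\,du}{\int_U\exp(-u\cdot Kx-u^\top Ku/2)\,du}.
$$
By $K$-orthogonality, the denominator is invariant under translation by $v\in V'$. Given $X'$, the law of $X$ is $\varphi_j$ conditioned on $X'+U$. Since $v\perp W$, Lemma C.5 gives
$$
\partial_v\log\varphi_j'(X')=\mathbb E[v\cdot s^{(j)}(X)\mid X']=-\mathbb E[v\cdot(K_j+E_j)X\mid X'] .
$$
Also $v\cdot K(X'-X)=0$. Therefore
$$
\Pi_{V'}f(X')=\Pi_{V'}\,\mathbb E\big[D_j(X'-X)-E_jX\mid X'\big].
$$
Its second moment is $\lesssim\beta^2$ by (8) and Lemma C.5.

A unit vector $z\in V$ splits as $u+v$, with $u\in U$, $v\in V'$ and $u^\top Ku+v^\top Kv=z^\top Kz$. Part 4 of Lemma C.6 gives $|u|,|v|\lesssim1$. It follows that $\mathbb E|\Pi_Vf(X')|^2\lesssim\beta^2$.

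Lemma C.2 now yields $\mathrm{TV}(\varphi_j',\varphi_j'\mathsf G_{K_j,V})\lesssim\beta$. Since $U\subset V$, we have $\varphi_j'\mathsf G_{K_j,V}=\varphi_j\mathsf G_{K_j,V}$. Together with (7), this proves (6).

It remains to estimate the marginals and weights. In dimension $D$, the empirical Gaussian fit has total variation error at most $a$, with probability $1-\delta$, from $C(D^2+D\log(1/\delta))/a^2$ samples. This holds for every nondegenerate Gaussian; see [6].

Here $\dim(\mathbb R^d/V)\le2kn_2$, and batch three is independent of $V$. Thus each fitted marginal likely has error $\lesssim n_2/\sqrt{n_3}=\beta$. Applying the completion kernel cannot increase this error. The label frequencies are also likely within $\lesssim\beta$ of the weights.

Summing over groups gives a candidate with error at most $T^C\beta$, which is at most $\varepsilon$ for large $b$. ∎

## Appendix D. Proofs for scores, evidence and lower bounds

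### D.1 Proof of Lemma 5.4

Labels of weight below $\varepsilon/2k$ have total probability at most $\varepsilon/2$. Fix any other label, and choose coordinates in which its component $\varphi$ is standard.

In this proof, $\lesssim$ hides a fixed power of $2k/\varepsilon$. Random bounds hold outside events whose probabilities sum to at most $\varepsilon/2$. Let $a$ be a sufficiently large power of $\varepsilon/2k$, and assume $\mathrm{TV}(p,q)\le a^2$. For independent standard Gaussians $X,\xi$, put $X_a=X\cos a+\xi\sin a$.

Let $\psi=e^Q$ be the ratio of any component of $p$ or $q$ to $\varphi$. We show that
$$
|\psi(X_a)-\psi(X)-a\,\xi\cdot\nabla\psi(X)|\lesssim a^{3/2}.\tag{9}
$$
Write $Q(x)=Q(0)+v\cdot x+x^\top Ax$, and put $\sigma^2=\operatorname{Var}Q(X)=|v|^2+2\|A\|_F^2$. Then $\|\xi\cdot\nabla Q(X)\|_2\le\sqrt2\sigma$. Moreover,
$$
\begin{aligned}
Q(X_a)-Q(X)-a\,\xi\cdot\nabla Q(X)={}&v\cdot\big((\cos a-1)X+(\sin a-a)\xi\big)\\
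&+\sin^2\!a\,(\xi^\top A\xi-X^\top AX)+(\sin2a-2a)\,\xi^\top AX
\end{aligned}
$$
has $L^2$ norm at most $Ca^2\sigma$. Finally, $\mathbb E\psi(X)=1$.

If $\sigma\le a^{-1/4}$, Markov's inequality and Taylor expansion of the exponential bound the left side of (9) by $\lesssim a^2(\sigma+\sigma^2)\lesssim a^{3/2}$.

Suppose instead that $\sigma>a^{-1/4}$. For a quadratic, the Carbery–Wright inequality [21] states that $\Pr(|Q|\le u\|Q\|_2)\le C\sqrt u$. Hence $\Pr(|Q|\le\sqrt\sigma)\le C\sigma^{-1/4}$. Also $\Pr(Q>\sqrt\sigma)\le e^{-\sqrt\sigma}$. Outside probability $Ca^{1/16}$, both $\psi(X)$ and $\psi(X_a)$ are therefore at most $e^{-\sqrt\sigma}$. The left side of (9) is then $\lesssim\sigma e^{-\sqrt\sigma}\le Ca^{3/2}$.

Now put $F=(q-p)/\varphi$. Both $F(X)$ and $F(X_a)$ have $L^1$ norm at most $2a^2$. Summing (9) over components gives $|\xi\cdot\nabla F(X)|\lesssim a^{1/2}$. Given $X$, this inner product is a centered Gaussian with standard deviation $|\nabla F(X)|$. Hence $|\nabla F(X)|\lesssim a^{1/2}$.

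The function $f=p/\varphi$ is at least $\varepsilon/2k$, and $|\nabla f(X)|\lesssim1$ by Lemma C.4. Consequently
$$
|\nabla\log(q/p)(X)|=|\nabla\log(1+F/f)(X)|\lesssim a^{1/2}.
$$
By the choice of $a$, this is at most $\varepsilon$. ∎

### D.2 Proof of Theorem 5.5

*Selection.* We use the minimum-distance estimate [19]. Given $m$ densities, it uses $C\varepsilon^{-2}\log(2m)$ fresh samples. With probability $0.99$, it selects a density whose total variation error is at most three times the best error plus $\varepsilon$. The candidates' probabilities of the comparison sets $\{q>q'\}$ can be estimated by simulation with the same order of samples.

Under the weight bound, apply it to the list of Proposition 5.3. The list has logarithmic size polynomial in $1/(w\varepsilon)$. Constructing, evaluating and sampling each candidate costs $T^Cd^3$ operations. We obtain error $4\varepsilon$ within the stated resource bounds.

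*Arbitrary weights.* Put $w_0=1/k$ and $w_{a+1}=(w_a\varepsilon/2)^{C'}$, for a large universal $C'$. For some $a\le k$, no weight lies in $[w_{a+1},w_a)$. Let $p'$ be the normalized mixture of the components with weight at least $w_a$. There is at least one such component, and $\mathrm{TV}(p_0,p')\le kw_{a+1}$.

Let $N,T,\beta$ be the parameters of the list for weight bound $w_a$. With probability at least $1-Nkw_{a+1}$, none of its references comes from a discarded component.

Repeat the argument of Section C.2, with $f'$ now collecting the discarded components. Lemma C.4 shows that, likely, they change the derivatives at all references by at most $(NT)^Cw_{a+1}$. For large $C'$, this is at most $\beta^{11}/2$.

If the original references are $\beta^{11}/2$-accurate, Proposition 5.3 therefore applies to $p'$, at an additional failure probability of at most $0.01$. Select from the union of the lists for $a=0,\dots,k$. This gives error $C\varepsilon$. Since $w_k\ge(\varepsilon/2k)^{C^k}$, the resource and accuracy bounds have the stated form.

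*Scores and evidence.* Run the estimator with a smaller accuracy parameter, so that $\mathrm{TV}(p_0,\widehat q)\le(\varepsilon/2k)^C$. This changes only the constant in $L$, and gives part 1.

For every $t$, both $p_t$ and $\widehat q_t$ lie in $\mathcal G(d,k)$, and their distance is no larger. The component precisions of $p_t$ are
$$
(\alpha_t^2P_j^{-1}+\gamma_tI)^{-1}\preceq\gamma_t^{-1}I.
$$
Lemma 5.4 gives part 2.

Finally, $Z/\widehat Z=\widehat q(X)/p_0(X)$, so $\mathbb E_X|Z/\widehat Z-1|=2\,\mathrm{TV}(p_0,\widehat q)$. Markov's inequality gives part 3 with failure probability at most $0.01$. All failure probabilities sum to less than $0.1$. ∎

### D.3 Proof of Proposition 5.6

Identify symmetric matrices, under the Frobenius norm, with $\mathbb R^n$, where $n=d(d+1)/2$. Let $\mu_0=\mathcal N(0,I_n/16n)$. Let $\mu$ be $\mu_0$ conditioned on $\|A\|_F\le1/2$, an event of probability at least $3/4$. Use the targets
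$$
\widetilde p_A(x)=\exp\big(-x^\top(I+A)x/2\big).
$$
Given the $N$ locations, the annotations in either case are determined by at most $d^2/4\le n/2$ linear measurements of $A$.

Compare two experiments. Under $\mathbb P$, draw $A\sim\mu$ and then the locations from $p_A$. Under $\mathbb P_0$, draw $A\sim\mu_0$ and independent standard Gaussian locations. Compute the annotations by the same formulas in both. For $\|A\|_F\le1/2$ we have $\mathrm{KL}(p_A\|\mathcal N(0,I))\le\|A\|_F^2$, so
$$
\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\log(4/3)+N/4 .
$$

On this ball, $\mathrm{TV}(p_A,p_{A'})\ge c\|A-A'\|_F$ by [22]. The matrices in the ball for which a given output has error at most $\varepsilon_0$ thus form a set of diameter at most $C\varepsilon_0$.

Under $\mathbb P_0$ and given the data, $A$ is an isotropic Gaussian of variance $1/16n$ on an affine space of dimension at least $n/2$. For small universal $\varepsilon_0$, such a set has probability at most $e^{-n}$.

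Data processing for the success indicator now gives
$$
\mathbb P(\text{success})\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2}{n}\le\frac{N/4+1}{n}<\frac12 .
$$
Some $A$ in the support of $\mu$ therefore has failure probability at least $1/2$. ∎
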